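\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The instability threshold of belief oscillations\\ over large Gaussian signed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the single-topic belief dynamics of Bizyaeva, Franci and Leonard for $N$ agents whose communication weights, self-weights included, are independent standard Gaussians. The saturation is odd and analytic, with negative third derivative at zero. With high probability an oscillation is born in a supercritical Hopf bifurcation at the critical attention $u^*$. We prove that it loses stability at $u^*(1+\Theta_N(2N\log N)^{-1/4})$, through non-real Floquet multipliers, and that $\Theta_N$ converges to an explicit law with no free parameters. On the same scale, oscillations born at later Hopf points can become stable, and we find the limiting joint law of their stability. The results extend to several topics when the belief system is regular, strongly connected and structurally balanced and the gains are proportional.
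\end{abstract}

\section{Introduction}

A rhythm in a social or engineered network is useful only over the range of parameters in which it is stable. Bizyaeva, Franci and Leonard \cite{BFL,BFL2} showed that beliefs on a signed network begin to oscillate stably when the leading eigenvalues are a complex pair and a cubic coefficient is negative. The leading eigenvector then gives the phases and amplitudes, a principle also used to design rhythms \cite{JF}. This theory is local. It does not say how far attention can be raised before the oscillation is lost, or how that range depends on the size of the group.

For random couplings the question is an old one, because the single-topic model without self-reinforcement is equivalent to the neural network of Sompolinsky, Crisanti and Sommers \cite{SCS}. Their mean-field theory passes directly from rest to chaos. Their simulations show an intermediate regime with limit cycles, which shrinks as the network grows. Related models have been simulated to study the route to chaos \cite{DCQS} and the width of the transition \cite{Bal}. To our knowledge, neither the exact scale nor the law of the first instability of the cycle has been determined.

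We determine both for Gaussian weights. 1) The oscillation loses stability at a relative distance of order $(N\log N)^{-1/4}$ from its birth, and the rescaled distance has an explicit limit law. This is far beyond the second instability of the neutral state, which occurs at distance of order $(N\log N)^{-1/2}$. 2) The critical multipliers are non-real, and the orbit still has the shape predicted in \cite{BFL} when it becomes unstable. 3) Any prescribed subset of the first $n$ Hopf branches is, with positive limiting probability, exactly the stable subset of those branches.

Stability here is local. We do not identify the attractor that replaces the cycle, and we do not treat weights in $\{0,\pm1\}$.

The difficulty is that the adjacency matrix is far from normal, so estimates in the Euclidean norm lose powers of $N$, while at the threshold the only small parameter is $(\log N)^{-1/2}$. We construct a norm, adapted to the realization of the network, in which the nonlinearity is a small perturbation. The construction combines the idea of an extremal norm \cite{RS} with the sequential conditioning used for message-passing algorithms \cite{Bolt,RSF}.

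Section~\ref{sec:pre} collects the results we quote, and Section~\ref{sec:model} states the model. Section~\ref{sec:main} gives the threshold law. Section~\ref{sec:more} treats later branches and several topics. The Appendices prove the main theorem.

\section{Mathematical preliminaries}\label{sec:pre}

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\odot$ for the entrywise product, and $\|M\|$, $\|M\|_F$ for the operator and Frobenius norms. The unit disc is $\mathbb D$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$. Positive constants $c,C$ do not depend on $N$, which is always large. Put
\[
L=\log N,\quad b_N=\tfrac12\big(L-5\log L-\log(2\pi^4)\big),\quad
\eta=\sqrt{\frac{b_N}{4N}},\quad g=\frac1{4N\eta}\sim(2NL)^{-1/2},\quad r=\frac{\eta}{1000}.
\]

\subsection{Gaussian signed graphs}
Let $J\in\R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries, so that $\|J\|\le3$ w.h.p. List its eigenvalues in the upper half-plane by decreasing real part as
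\[
\mu_j=1+\eta+gX^N_j+i\omega_j,\quad j\ge1,\qquad\text{and put }\mu_{-j}=\bar\mu_j .
\]
Choose right and left eigenvectors with $|v_j|=1$, $\ell_j^Tv_j=1$, $v_{-j}=\bar v_j$, and put $P_j=v_j\ell_j^T$. We use three known facts.

\emph{(G1)} The points $(X^N_j,(b_NN)^{1/4}\omega_j)_{j\ge1}$ converge in law, on each half-plane $\{x\ge x_0\}$, to a Poisson process of intensity $\pi^{-1/2}e^{-x-y^2}$ on $\{y>0\}$ \cite{AP}, \cite[Theorem 2]{CESX}. The largest modulus of a real eigenvalue is $1+O(N^{-1/2})$ in probability \cite{PTZ}.

\emph{(G2)} Let $e_N(s)=\sum_{i\le N-2}s^i/i!$ and $\varpi(a)^2=e^{-N\re a^2}\operatorname{erfc}(\sqrt{2N}|\im a|)$. The correlation function $\rho_m(z_1,\dots,z_m)$ of the eigenvalues in the upper half-plane is the Pfaffian of a skew matrix indexed by $z_1,\bar z_1,\dots,z_m,\bar z_m$. Its $(a,b)$ entry has modulus \cite{BS,SW}
\[
(2\pi)^{-1/2}N^{3/2}|a-b|\,\varpi(a)\varpi(b)\,|e_N(Nab)|.
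\]

\emph{(G3)} The matrix $J$ is orthogonally similar to a block upper triangular matrix whose diagonal blocks $Z_j$ are scalars or have the form $\left(\begin{smallmatrix}x&b\\-b'&x\end{smallmatrix}\right)$ with $bb'=y^2$. Condition on the eigenvalues and fix any order of the blocks. The entries above the blocks are then independent $\mathcal N(0,1/N)$ variables, independent of the blocks. Each $s=|b-b'|$ has density proportional to $se^{-Ns^2/2}(s^2+4y^2)^{-1/2}$ \cite{Ed}. In particular, all $|b-b'|\le Cr$ outside an event of probability $N^{-10}$.

\subsection{Periodic orbits}
A periodic orbit has a trivial Floquet multiplier $1$. We call the orbit \emph{stable} if all other multipliers lie in the open unit disc, and \emph{unstable} if one lies outside the closed disc. If $1$ is algebraically simple, the orbit continues uniquely under small changes of parameters \cite{GH}.

\section{Belief formation model}\label{sec:model}

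In \cite{BFL}, the beliefs of $N$ agents on $N_o$ topics form a matrix $Z\in\R^{N\times N_o}$ that obeys
\begin{equation}\label{eq:multi}
\dot Z=-dZ+u\Big(S_1\big((\alpha I+\gamma A_a)Z\big)+S_2\big((\beta I+\delta A_a)Z\big)A_o^T\Big).
\end{equation}
Here $A_a$ describes communication, $A_o$ is the signed unweighted adjacency matrix of the belief system, and $u$ is the attention. The odd saturations act entrywise. For a single topic,
\begin{equation}\label{eq:one}
\dot z=-dz+uS\big((\alpha I+\gamma A_a)z\big),\qquad z\in\R^N.
\end{equation}

\begin{assumption}\label{ass}
The constants $d,\gamma>0$ and $\alpha\ge0$ are fixed. The function $S$ is odd and analytic near zero, with $S'(0)=1$ and $S'''(0)<0$. The communication matrix is $A_a=\sqrt NJ$.
\end{assumption}

The graphs in \cite{BFL} have no self-loops. We keep the diagonal of $A_a$, so agent $i$ has self-reinforcement $\alpha+\gamma(A_a)_{ii}$.

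Let $W=J+\alpha(\gamma\sqrt N)^{-1}I$, and let $\lambda_j=\nu_j+i\omega_j$ be its eigenvalue corresponding to $\mu_j$. The $k$th pair of eigenvalues of the Jacobian at $z=0$ crosses the imaginary axis at $u_k=d/(\gamma\sqrt N\nu_k)$. We call the family of periodic orbits born there \emph{branch $k$}. By (G1), the neutral state first loses stability at $u^*=u_1$ w.h.p. We measure attention by
\[
u(\theta)=u^*(1+\varepsilon),\qquad \varepsilon=\theta\,(2N\log N)^{-1/4}.
\]

\section{Loss of stability of the oscillation}\label{sec:main}

To leading order, an oscillation damps all other modes exactly as much as it damps itself. Its stability is therefore decided by a contest between the small spectral gaps and the small random part of the nonlinear coupling. The following objects describe this contest in the limit.

Let $X_1>X_2>\cdots$ be a Poisson process of intensity $\frac12e^{-x}$. Independently, let $\Gamma_{jk}$ be independent centered Gaussians of variance $1$ for $j\ne k$ and $\frac12$ for $j=k$. Define
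\[
F_k(\theta)=\max_{j\ne k}\big\{X_j-X_k+\theta(\Gamma_{jk}-\Gamma_{kk})\big\}.
\]
On a bounded range of $\theta$, almost surely only finitely many $j$ contribute. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}[Limit threshold]\label{lem:limit}
Almost surely $F_1$ is negative on $[0,\Theta)$ and positive on $(\Theta,\infty)$ for some $\Theta\in(0,\infty)$, and
\begin{equation}\label{eq:law}
\Prob(\Theta>\theta)=\frac1{\sqrt\pi}\int_\R\frac{e^{-y^2}\,dy}{\Phi(y)+e^{\theta^2/2-\theta y}\,\Phi(\theta-y)} .
\end{equation}
\end{lemma}
\begin{proof}
The function $F_1$ is convex and $F_1(0)<0$. The variable $Y=\frac12e^{-X_1}$ is a standard exponential. Given $Y$, the gaps $X_1-X_j$ form a Poisson process of intensity $Ye^x$ on $x>0$. Given also $\Gamma_{11}=y$, the number of $j$ with $X_1-X_j\le\theta(\Gamma_{j1}-y)$ is Poisson with mean $Y(D-1)$, where $D=\E\max\{1,e^{\theta(\Gamma_{21}-y)}\}$. Averaged over $Y$, this number is zero with probability $1/D$. Finally, $D$ is the denominator in \eqref{eq:law}, and it tends to infinity with $\theta$.
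\end{proof}

Let $\Theta_N$ be the supremum of those $\theta$ for which branch 1 extends to a continuous family of stable periodic orbits over $u^*<u<u(\theta)$. Set $\Theta_N=0$ if there is no such $\theta$.

\begin{theorem}[Instability threshold]\label{thm:main}
Consider \eqref{eq:one} under Assumption~\ref{ass}, and fix $\bar\theta,\theta_0>0$.

1) W.h.p.\ the bifurcation at $u^*$ is a supercritical Hopf bifurcation, and branch 1 continues up to $u(\bar\theta)$. Uniformly along it, the period is $(1+o(1))2\pi/(d\omega_1)$ and, for a phase $\varphi(t)$,
\[
z(t)=\frac2\gamma\sqrt{\frac{\varepsilon}{|S'''(0)|}}\,\Big(\re\big(e^{i\varphi(t)}v_1\big)+o(1)\Big),
\]
with the error measured in the Euclidean norm.

2) The threshold $\Theta_N$ converges in law to the variable $\Theta$ of \eqref{eq:law}.

3) W.h.p., at $u(\Theta_N)$ there are nontrivial multipliers on the unit circle, and all of them are non-real. W.h.p.\ branch 1 is unstable for every $\theta\in[\Theta_N+\theta_0,\bar\theta]$.
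\end{theorem}

The law \eqref{eq:law} does not depend on $d$, $\alpha$, $\gamma$ or $S$. By 3), stability is lost neither in a fold nor in a period doubling. The crossing has the linear signature of a torus bifurcation, in agreement with the quasi-periodic route observed numerically in \cite{DCQS}.

\section{Competing oscillations and multiple topics}\label{sec:more}

Every branch after the first is born unstable. On the scale of Theorem~\ref{thm:main} it can become stable.

\begin{theorem}[Competing oscillations]\label{thm:many}
Consider \eqref{eq:one} under Assumption~\ref{ass}, and fix $n\ge1$ and $\theta>0$. W.h.p.\ branches $1,\dots,n$ continue up to $u(\theta)$. The set of those that are stable there converges in law to $\{k\le n:F_k(\theta)<0\}$. Every subset of $\{1,\dots,n\}$ has positive limiting probability. The limiting expected number of stable branches increases to $e^{-\theta^2/4}$ as $n\to\infty$.
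\end{theorem}
\begin{proof}
Continuation and convergence are proved in Appendix~\ref{app:dyn}. Given all variables except the $\Gamma_{kk}$, the events $\{F_k(\theta)<0\}$ are independent and have probabilities in $(0,1)$. Hence every subset occurs.

Adding independent $\mathcal N(0,s^2)$ variables to the $X_j$ multiplies their intensity by $e^{s^2/2}$. Mecke's formula for Poisson processes therefore gives
\[
\sum_k\Prob(F_k(\theta)<0)=\int_\R\tfrac12e^{\theta^2/4-y}\exp\big(-\tfrac12e^{\theta^2/2-y}\big)\,dy=e^{-\theta^2/4}.\qedhere
\]
\end{proof}

\begin{proposition}[Balanced belief systems]
Consider \eqref{eq:multi}, with Assumption~\ref{ass} holding for both $S_1$ and $S_2$, and with $(\beta,\delta)=\kappa(\alpha,\gamma)$ for a fixed $\kappa>0$. Let $A_o$ be fixed. Suppose that, for a diagonal sign matrix $M$, the matrix $MA_oM$ is nonnegative and irreducible with all row sums equal to $k_o$. Then Theorems~\ref{thm:main} and~\ref{thm:many} hold for orbits $Z=z\mathbf 1^TM$, with each $u_k$ divided by $1+\kappa k_o$ and with $S(y)=(S_1(y)+k_oS_2(\kappa y))/(1+\kappa k_o)$.
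\end{proposition}
\begin{proof}
By oddness we may take $M=I$. The subspace $Z=z\mathbf 1^T$ is invariant and carries \eqref{eq:one} with attention $u(1+\kappa k_o)$. Triangularizing $A_o$ makes the variational equation block triangular, with one transverse block for each eigenvalue $\xi\ne k_o$.

Along the orbits, the arguments of the saturations are uniformly $o(1)$ (Appendix~\ref{app:dyn}, Step 3). The transverse block is therefore $d(-I+\chi J)+o(1)$ in operator norm, where $\chi=(1+\kappa\xi)/(1+\kappa k_o)$. The Perron--Frobenius theorem gives $|\chi|<1$. For each fixed $m$, $\|J^m\|\le m+2$ w.h.p.\ \cite{BY}. Taking $m$ large gives $\|e^{t(-I+\chi J)}\|\le Ce^{-ct}$. By Gr\"onwall's inequality every transverse block is exponentially stable.
\end{proof}

\appendices

\section{Spectral estimates}

Let $\cJ$ be the set of indices $j$, of either sign, with $\re\mu_j\ge1+0.99\eta$.

\begin{lemma}[Extreme eigenvalues]\label{lem:ext}
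For $0\le X\le b_N/100$, $\E\#\{j:X^N_j\ge-X\}\le Ce^X$. W.h.p.\ the spectral radius of $J$ is at most $1+3\eta$, every real eigenvalue is below $1+0.99\eta$, and for all $i,j,k\in\cJ$:

1) $N^{-0.26}\le|\omega_j|\le C\sqrt\eta$;

2) $|\omega_i-\omega_j-n\omega_k|\ge N^{-1/3}$ for every integer $n$, unless this expression vanishes identically as a linear form in $\omega_1,\omega_2,\dots$;

3) $|v_i^Tv_j|\le N^{-0.1}$ unless $i=-j$.
\end{lemma}
\begin{proof}
Put $\Psi(z)=Ne^{-N|z|^2}e_N(N|z|^2)\le N$. By Cauchy--Schwarz and $\operatorname{erfc}(s)\le e^{-s^2}/s$, the entries in (G2) have modulus at most
\begin{equation}\label{eq:entry}
C\,|a-b|\,|\im a\im b|^{-1/2}\sqrt{\Psi(a)\Psi(b)}.
\end{equation}
In particular $\rho_1\le C\Psi$. For $s=|z|^2>1$, a geometric series and Stirling's formula give $\Psi(z)\le\sqrt Ne^{-N(s-1-\log s)}/(s-1)$. With (G1), this gives the claims on the spectral radius and the real eigenvalues, and the upper bound in 1).

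Let $x=\eta-gX$, and bound the convex function $s-1-\log s$ below by its tangent at $(1+x)^2$. This yields
\[
\int_{\re z\ge1+x}\Psi\le CNL^{-1/2}(N\eta)^{-3/2}e^{-2Nx^2}\le Ce^X .
\]
For $x=0.99\eta$ the bound is $CN^{0.005}$. If $\im z$ is confined to an interval of length $2N^{-a}$, the same computation gains a factor $N^{1/4-a+o(1)}$. Taking $a=0.26$ completes 1).

Given 1), only $|n|\le N^{0.01+o(1)}$ matters in 2), and the prefactor in \eqref{eq:entry} is at most $N^{0.01+o(1)}$. A violation involves at most three eigenvalues in the upper half-plane and confines one imaginary part as above, with $a=1/3$. The expected number of violations is at most $N^{0.015+0.03+0.01-1/12+o(1)}\to0$.

For 3), apply (G3) with the blocks of $i$ and $j$ first. If $i=j$, then $|v_j^Tv_j|=|b-b'|/|b+b'|\le Cr/|\omega_j|$. If $|i|\ne|j|$, then $v_i$ lies in the first block. The component of $v_j$ there has norm at most $Cr\|(\mu_j-Z_1)^{-1}\|\le CrN^{1/3}$, outside an event of probability $CN^{-10}$. A union bound over pairs finishes the proof.
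\end{proof}

We need a local circular law with a logarithmic error, in place of the error $N^{o(1)}$ of \cite{BYY}.

\begin{lemma}[Linear statistics]\label{lem:lin}
W.h.p., for every $C^2$ function $\phi$ supported in $|z|\le8$,
\[
\Big|\sum_{\mu}\phi(\mu)-\frac N\pi\int_{\mathbb D}\phi\Big|\le CL\|\nabla^2\phi\|_{L^1}+N^{-10}\|\nabla^2\phi\|_{L^\infty},
\]
where the sum runs over the eigenvalues of $J$ and $\nabla^2$ is the Laplacian.
\end{lemma}
\begin{proof}
Let $V(z)=\log|z|$ for $|z|\ge1$ and $V(z)=(|z|^2-1)/2$ otherwise. The difference equals $\frac1{2\pi}\int\Xi\,\nabla^2\phi$, where $\Xi=\log|\det(z-J)|-NV$. It suffices to prove $\Prob(|\Xi(z)|>CL)\le N^{-30}$ for each $|z|\le8$. Indeed, the exceptional set then has area at most $N^{-29}$ w.h.p., and $\|\Xi\|_{L^2(|z|\le8)}\le CN$ when $\|J\|\le3$.

Expansion in principal minors gives
\[
\E|\det(z-J)|^2=\frac{N!}{N^N}\sum_{i\le N}\frac{(N|z|^2)^i}{i!}\le3\sqrt Ne^{2NV},
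\]
which controls the upper tail.

For the lower tail, each column of $z-J$ is within distance $s$ of the span of the others with probability at most $C\sqrt Ns$. Hence $\|(z-J)^{-1}\|\le N^{40}$ outside an event of probability $N^{-31}$. When this bound holds,
\[
|\det(z-J)|^{-2}\le2\int_{|x|\le2N^{40}}\psi((z-J)x)\,dx,\qquad \psi(y)=(N/2\pi)^Ne^{-N|y|^2/2},\quad y\in\C^N.
\]
View $x$ as a real $N\times2$ matrix. Let $Q=x^Tx$ have eigenvalues $q_1,q_2$, and put $t_i=q_i/(1+q_i)$. The mean of $\psi((z-J)x)$ is the density at $zx$ of a matrix with independent $\mathcal N(0,(I+Q)/N)$ rows. The Gram matrix of $zx$ is $|z|^2$ times a rotation of $Q$. By the rearrangement inequality, this density is at most
\[
(N/2\pi)^N(\det Q)^{-N/2}\textstyle\prod_i\big(t_ie^{-|z|^2t_i}\big)^{N/2}.
\]
The measure $(N/2\pi)^Ndx$ pushes forward to $\frac{N^N}{4\pi(N-2)!}(\det Q)^{(N-3)/2}dQ$. Bound three of the $N$ half-powers of $t_ie^{-|z|^2t_i}$ using $t_i\le q_i$, and the others using $\max_{0\le t\le1}te^{-|z|^2t}=e^{-1-2V}$. The mean of the integral is then at most $N^Ce^{-2NV}$, and Markov's inequality applies.
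\end{proof}

Below, test functions are tacitly multiplied by a fixed cutoff equal to one on $|z|\le7$. Define
\[
[M]_{\mathsf t}=N^{-1/2}\big(\|M\|_F+\mathsf t\|M\|+|\tr M|\big),\qquad [M]=[M]_{\sqrt L},
\]
and $\cR(z)=W(z-W)^{-1}$. The function $\cR_j(z)=\cR(z)(I-P_j)$ is holomorphic at $\lambda_j$.

\begin{lemma}[Resolvent]\label{lem:res}
W.h.p., $[\cR(z)]\le C(\sqrt\eta+|\im z|)^{-1}$ whenever $\re z\ge1+0.99\eta$ and $z$ is at distance at least $r$ from the spectrum of $W$. Moreover, if $\nu_j\ge1+0.997\eta$ and $|z-\lambda_j|\le4r$, then $[\cR_j(z)]$, $[P_j/r]$ and $|\ell_j|$ are at most $C\eta^{-1/2}$.
\end{lemma}
\begin{proof}
Let $1+0.9\eta\le|w|\le6$, with $w$ at distance at least $r$ from the spectrum of $J$. Put $R=(w-J)^{-1}$ and $a_j=\|(w-Z_j)^{-1}\|_F^2/N$. For a block with eigenvalues $\mu,\bar\mu$,
\begin{equation}\label{eq:aj}
Na_j=|w-\mu|^{-2}+|w-\bar\mu|^{-2}+(b-b')^2|w-\mu|^{-2}|w-\bar\mu|^{-2}.
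\end{equation}
Lemma~\ref{lem:lin}, applied to $(|w-z|^2+r^2)^{-1}$ and to its square, gives
\begin{equation}\label{eq:sums}
\max a_j\le C/L,\qquad\sum a_j^2\le C/L,\qquad\sum a_j\le-\log(|w|-1)+C .
\end{equation}

We now use the product structure found for eigenvector overlaps in \cite{BD}. Condition on the diagonal blocks and work in Schur coordinates. Let $x\sim\mathcal N(0,I/N)$ be independent, and solve for $y=x^TR$ block by block. Then $Y_j=1+\sum_{i\le j}|y_i|^2$ satisfies
\begin{equation}\label{eq:prod}
Y_j=Y_{j-1}(1+a_j\xi_j).
\end{equation}
Given the past, $\xi_j$ has mean one and is the squared norm of a centered Gaussian vector. Hence $\E(e^{s\xi_j}\mid\text{past})\le e^{s+2s^2}$ for $0\le s\le1/4$. With $m=\lfloor cL\rfloor$, \eqref{eq:sums} gives $\E|y|^{2m}\le(C/(|w|-1))^m$.

Averaging over $x$ alone gives $\E_x|y|^{2m}\ge(c(\|R\|_F^2+m\|R\|^2)/N)^m$. By Markov's inequality,
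\[
\|R\|_F^2+L\|R\|^2\le CN/(|w|-1)
\]
outside an event of probability $N^{-10}$. An $N^{-2}$-net and the resolvent identity make this uniform in $w$.

By Lemma~\ref{lem:ext}, $w$ is at distance at least $c(|w|-1)$ from the spectrum. Lemma~\ref{lem:lin}, applied to $(w-z)^{-1}$ cut off at that distance from $w$, gives $|\tr R-N/w|\le CL/(|w|-1)$. Now $\cR(z)=zR-I$ with $w=z-\alpha/(\gamma\sqrt N)$. This proves the first claim for $|z|\le5$, and it bounds $[\cR]$ on the whole circle $|z|=5$. The maximum principle for $z\cR(z)$ covers $|z|>5$.

The remaining claims follow from Cauchy's formula and the maximum principle on $|z-\lambda_j|\le4r$, and from $[P_j]\ge\sqrt{L/N}\,|\ell_j|$.
\end{proof}

\begin{lemma}[Left eigenvectors]\label{lem:left}
For each fixed $j$, $2\eta|\ell_j|^2\to1$ in probability.
\end{lemma}
\begin{proof}
Put the block of $w=\mu_j$ first. The component of $\ell_j$ in this block has norm $1+o(1)$, and the later components obey \eqref{eq:prod}. Since $\sum a_i^2\le C/L$, a martingale variance bound gives $\log|\ell_j|^2=\sum_{i\ge2}a_i+o(1)$ in probability. The last terms in \eqref{eq:aj} contribute $o(1)$, because one of $\mu,\bar\mu$ is at distance at least $\omega_j$ from $w$. Also,
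\[
\frac1\pi\int_{\mathbb D}|w-z|^{-2}=-\log(1-|w|^{-2})=-\log(2\eta)+o(1).
\]
It remains to compare $N^{-1}\sum_{\mu\ne w}|w-\mu|^{-2}$ with this integral.

Split the sum smoothly at distance $K\eta$ from $w$, with $K$ fixed. By Lemma~\ref{lem:lin}, the outer part has error $O(K^{-2})$. The inner part involves only $r\le|w-\mu|\le2K\eta$. We estimate its mean square error, summed over all eigenvalues $w$ that satisfy Lemma~\ref{lem:ext}(1) and $\re w\ge1+\eta-gX$, with $X$ fixed.

For $m\le2$ and points $z_i$ in this annulus, \eqref{eq:entry} gives $\rho_{m+1}(w,z_1,\dots,z_m)\le C\Psi(w)\prod\Psi(z_i)$. Fix $c'>0$. If $|z_i|\ge1+c'\eta$, then $\Psi(z_i)=o(N)$. If all $|z_i|\le1-c'\eta$ and the $z_i$ are $c'\eta$-separated, then
\[
\rho_{m+1}(w,z_1,\dots,z_m)=\rho_1(w)(N/\pi)^m+o(\Psi(w)N^m).
\]
To see this, normalize the vectors $((\sqrt Nz)^i/\sqrt{i!})_{i\le N-2}$, whose inner products give $e_N$. For two interior points the inner product has modulus $e^{-N|z-z'|^2/2}+o(1)$. The vector of $w$ has mass $1-o(1)$ on $i\ge N-\sqrt N$, where that of an interior point has mass $o(1)$. So in the Pfaffian only the pairing of each point with its conjugate survives.

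The excluded configurations have relative volume $O_K(c')$, the diagonal term of the mean square is $O(1/L)$, and $\int\Psi(w)\le Ce^X$. Letting $N\to\infty$ and then $c'\to0$ shows that the mean square error tends to zero. Finally let $K,X\to\infty$.
\end{proof}

\section{A norm adapted to the network}

Let $O$ be a Haar orthogonal matrix. For $m\ge1$ define
\[
\Delta_m[x_1,\dots,x_{2m+1}]=N^mO^T(Ox_1\odot\cdots\odot Ox_{2m+1}),\qquad T_m=\Delta_m-\E\Delta_m .
\]
The form $x_0^T\E\Delta_m[x_1,\dots,x_{2m+1}]$ equals $N^{m+1}/(N(N+2)\cdots(N+2m))$ times the Wick sum, that is, the sum over pairings of the products of the $x_i^Tx_j$.

A \emph{tree} is either a deterministic vector, called a leaf, or a vector $MT_m[x_1,\dots,x_{2m+1}]$, where $m\le5$, the matrix $M$ is deterministic and the $x_i$ are trees. We call such a node a vertex. Define $b(x)=C_0|x|$ for a leaf and $b(x)=C_0[M]_{\mathsf t}\prod b(x_i)$ at a vertex.

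\begin{lemma}[Trees]\label{lem:tree}
There is an absolute constant $C_0$ with the following property. If $1\le\mathsf t\le L$ and $x$ is a real tree with at most $\mathsf t^2$ nodes, then with probability at least $1-Ce^{-\mathsf t^2}$,
\[
|x|\le b(x),\qquad\sqrt N|Ox|_\infty\le CL\,b(x).
\]
\end{lemma}
\begin{proof}
Put $\iota=\mathsf t/\sqrt N$. We reveal $O$ while evaluating the tree from its leaves. At each stage $O$ is known on a subspace $E$ and is conditionally Haar from $E^\perp$ to $(OE)^\perp$.

To evaluate $Ox$ for a known $x$, adjoin to $E$ the unit vector $a$ along the component of $x$ in $E^\perp$. Realize $Oa$ as the normalized projection of a fresh $\mathcal N(0,I/N)$ vector on $(OE)^\perp$. At a vertex, the vector $OT_m[\dots]$ is known, and we evaluate $O^T$ on it in the symmetric way. If a component vanishes, we adjoin an arbitrary new direction.

Let the columns of $A$ and $B$ be the vectors adjoined to $E$ in the two kinds of step. Let $G$ and $G'$ hold the corresponding Gaussian vectors. These are independent Gaussian matrices with at most $\mathsf t^2$ columns. Outside an event of probability $Ce^{-\mathsf t^2}$, the following hold.

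\emph{(a)} $\|OA-G\|+\|B-G'\|\le C\iota$. Indeed, the removed projections have independent $\mathcal N(0,1/N)$ coordinates in the successive bases, and the normalizing factors are $1+O(\iota)$.

\emph{(b)} For each matrix $M$ of the tree, $\|MG'\|+\|M^TG'\|\le C[M]_{\mathsf t}$ and $\|G'^TMG'\|\le C\iota[M]_{\mathsf t}$. For each leaf, $|G'^Tx|\le C\iota|x|$. These follow from Gaussian concentration and the Hanson--Wright inequality on a net \cite{Ver}. By (a) and $\iota\|M\|\le[M]_{\mathsf t}$, they also hold with $B$ in place of $G'$.

\emph{(c)} The rows of $\sqrt NG$ have norm at most $4L$. Uniformly over unit vectors $c_i$, the empirical mixed moments of order at most $22$ of the coordinates of the vectors $\sqrt NGc_i$ are within $C\iota$ of their Gaussian values. This follows from Bernstein's inequality for the truncated rows, on a net of size $C^{\mathsf t^2}$.

We prove by induction that each node satisfies $|x|\le b(x)$ and $|B^Tx|\le\iota b(x)$. This holds at the leaves by (b). Each node lies in the final space $E$, so these inequalities and (a) imply
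\begin{equation}\label{eq:gauss}
Ox=GA^Tx+e,\qquad|e|\le C\iota\,b(x).
\end{equation}
With (c), this gives the bound on $|Ox|_\infty$. It also bounds the empirical $L^{22}$ norm of $\sqrt NOx$ by $Cb(x)$.

Consider a vertex whose children are scaled so that $b(x_i)=1$, and put $f=T_m[x_1,\dots]$. H\"older's inequality gives $|f|\le C$. For a unit vector $c_0$, consider $(Ac_0)^T\Delta_m[x_1,\dots]$ and replace its factors one at a time by their Gaussian parts, using (a) and \eqref{eq:gauss}. Each replacement costs $C\iota$. By (c), the result is the Wick sum of $Ac_0,x_1,\dots$ up to $C\iota$. Hence $|A^Tf|\le C\iota$.

Since $f=AA^Tf+BB^Tf$, (b) now gives $|Mf|\le C[M]_{\mathsf t}$ and $|B^TMf|\le C\iota[M]_{\mathsf t}$. These constants do not depend on $C_0$, so a large $C_0$ closes the induction.
\end{proof}

By multilinearity the lemma also applies, with other constants, to complex trees of bounded size.

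\begin{lemma}[Adapted norm]\label{lem:norm}
Let $v,v'\in\C^N$ be deterministic unit vectors, and let $(M_i)$ be a countable deterministic family with $\sum[M_i]^{300}\le1$. With probability at least $1-N^{-10}$ there is a conjugation-invariant norm on $\C^N$ such that $\|v\|,\|v'\|\le C$,
\[
|x|\le C\|x\|,\qquad\sqrt N|Ox|_\infty\le CL\|x\|,\qquad\|x\|\le N^{0.51}|x|,
\]
and $\|M_iT_m[x_1,\dots,x_{2m+1}]\|\le C\prod\|x_l\|$ for all $i$, all $m\le5$ and all vectors $x_l$.
\end{lemma}
\begin{proof}
We construct a real norm and complexify it. Take as leaves the real and imaginary parts of $v,v'$ and the standard basis vectors multiplied by $N^{-1/300}$. At a vertex allow $c_*\re M_i$ or $c_*\im M_i$, where $c_*$ is a small constant.

Give a tree the weight $\prod_{\rm vertices}([M_i]/2)\prod_{\rm leaves}|x|$. By induction on depth, the sum of the $300$th powers of all weights is at most $6$. Call a tree \emph{heavy} if its weight is at least $N^{-2}$. There are at most $6N^{600}$ heavy trees, each with $O(L)$ nodes.

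Apply Lemma~\ref{lem:tree} with $\mathsf t=C_1\sqrt L$ to the leaves and to all trees whose children are heavy and whose top matrix has $[M_i]\ge N^{-3}$. There are at most $N^C$ of them, and they include all heavy trees. Choose $C_1$ large enough for a union bound. Then choose $c_*$ so that each of these trees has Euclidean norm at most its weight. A tree with heavy children and $[M_i]<N^{-3}$ has norm at most $N^{-5/2}(CL)^{11}\le N^{-2}$.

Let $\mathcal B$ be the absolutely convex hull of the heavy trees. Because of the basis leaves, it contains every vector with $|x|\le N^{-1/2-1/300}$. A tree with heavy children is therefore either heavy or small enough to lie in $\mathcal B$. By multilinearity, $\mathcal B$ is closed under all vertex operations. The norm with unit ball $\mathcal B$ has the required properties.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:many}}\label{app:dyn}

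The matrix $OJO^T$, with $O$ independent of $J$, has the law of $J$. We use it as the communication matrix and condition on a $J$ for which the conclusions of Lemmas~\ref{lem:ext} and~\ref{lem:res} hold. Fix the branch index $k$. By (G1) we may assume $|X^N_1|,|X^N_k|\le L^{0.1}$ and $\omega_k\ge N^{-1/4}/L$. Put
\[
\sigma=\nu_k-\frac{\nu_1}{1+\varepsilon},\qquad q=\sigma\eta^{-1/2}L^{1/50},\qquad q_0=L^{-0.48}.
\]
Branch $k$ is born at $\sigma=0$. For $\sigma>0$ and $\theta\le\bar\theta$,
\begin{equation}\label{eq:scales}
q\le Cq_0,\qquad rq\le CgL^{0.52},\qquad rq\le\sigma N^{-0.2}.
\end{equation}

\emph{Step 1: removing the mean nonlinearity.}
Write $S(y)=y+\sum_{m\ge1}s_my^{2m+1}$ and $x=\gamma WO^Tz$. The matrix $W$ is almost surely invertible, and
\[
\dot x=-dx+u\gamma\sqrt N\,W\big(H(x^Tx)x+G(x)\big),\qquad
G(x)=\sum_{m\le5}s_mT_m[x,\dots,x]+\sum_{m\ge6}s_m\Delta_m[x,\dots,x].
\]
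Here $H(s)=1+\frac{3N}{N+2}s_1s+\cdots$ is a polynomial with bounded coefficients. Change time by $d\tau=u\gamma\sqrt NH\,dt$ and write $x=\sqrt\varrho\,w$. For any real constant $\nu$, the equation is the quotient, by the rescaling $(\varrho,w)\mapsto(a^{-2}\varrho,aw)$, of
\begin{equation}\label{eq:ext}
w'=(W-\nu)w+Wf,\qquad\frac{\varrho'}{2\varrho}=\nu-\frac{\nu_k-\sigma}{H(\varrho w^Tw)},\qquad f=\frac{G(\sqrt\varrho\,w)}{\sqrt\varrho\,H(\varrho w^Tw)} .
\end{equation}

For an orbit of period $2\pi/\Omega$ in $\tau$, choose $\nu$ so that $\varrho$ is periodic, and expand in Fourier series in $\varphi=\Omega\tau$. Fix the phase and the scaling by $\ell_k^T\hat w_1=1$. Write
\[
w=e+h,\quad e=v_ke^{i\varphi}+\bar v_ke^{-i\varphi},\qquad\varrho=\frac{\sigma e^p}{|S'''(0)|},\qquad\nu+i\Omega=\lambda_k+\zeta .
\]

\emph{Step 2: the norms.}
Let $z_0$ be an eigenvalue $\lambda_j$ with $\nu_j\ge1+0.997\eta$, or a point of an $r$-grid in $\{1\le\re z\le N,\ |\im z|\le LN^{-1/4}\}$. Associate with $z_0$ the following list of matrices:
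\begin{itemize}
\item $\cR(z+in\Omega)$ for $n\in\mathbb Z$, $|\Omega-\omega_k|\le r$ and $z$ within $3r$ of $z_0$ or $\nu_k$, provided that $\re z\ge1+0.993\eta$ and $z+in\Omega$ is at distance at least $2r$ from the spectrum;
\item $P_i/r$ and $\cR_i(z)$ for $|z-\lambda_i|\le3r$, where $i=\pm k$ and, if $z_0=\lambda_j$, also $i=j$.
\end{itemize}
The points of harmonic $n$ are covered by $C(1+|n|)$ discs of radius $r/2$ centered at such points. On the concentric discs of radius $r$, Lemma~\ref{lem:res} bounds $\sqrt\eta[\cR]$ by $C$, and by $CL^2/|n|$ if $|n|>L^3$. The sum of the $300$th powers of these bounds is at most $CL^6$.

Expand $\cR$ in Taylor series on each disc of radius $r$, and $\cR_i$ on its disc of radius $4r$. Scale each disc to unit radius and multiply the $l$th coefficient by $0.9^l$. It follows that every matrix of the list is an $\ell^1$ combination, of total mass at most $C\eta^{-1/2}L^{1/50}$, of one family satisfying the hypothesis of Lemma~\ref{lem:norm}.

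Apply that lemma with $v=v_k$, and with $v'=v_j$ if $z_0=\lambda_j$. There are at most $N^3$ points $z_0$, so w.h.p.\ all these norms exist. The estimates below hold in each of them.

Put $\|f\|_-=\sup\|Mf\|$ over the list. For periodic functions, $\|\cdot\|$ and $\|\cdot\|_-$ denote the sums of the norms of the Fourier coefficients. For complex $p,w$ with $\|p\|\le1$ and $\|w\|\le C$,
\begin{equation}\label{eq:f}
\|f\|_-\le Cq,\qquad\big\|f+\tfrac\sigma6e^pT_1[w,w,w]\big\|_-\le qN^{-0.2}.
\end{equation}
For the terms with $m\le5$ this is Lemma~\ref{lem:norm}. For $m\ge6$, use $|\Delta_m[x_1,\dots]|\le\prod(CL\|x_l\|)$ and $\|y\|_-\le N^{1.02}\eta^{-1/2}|y|$, together with $\sigma^5\le N^{-1.25}$. By Cauchy's estimate, \eqref{eq:f} also holds, up to constants, for first derivatives in $(p,w)$.

\emph{Step 3: bounds on the orbit.}
Call an orbit \emph{controlled} if $\sigma>0$, $|\zeta|\le\min(r,\sigma N^{-0.1})$, and $\|h\|,\|p\|\le L^{-1/4}$ in every one of the norms. On such an orbit the arguments of $S$ are $O(\sqrt\sigma L)=o(1)$.

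By Lemma~\ref{lem:ext}, the points $\nu+in\Omega$ with $n\ne\pm1$ are at distance at least $2r$ from the spectrum. Equation \eqref{eq:ext} therefore reads
\[
\hat h_n=\cR(\nu+in\Omega)\hat f_n,\qquad\zeta=\lambda_k\ell_k^T\hat f_1,\qquad\hat p_n=\frac{2\sigma}{2\sigma+in\Omega}\hat U_n,
\]
with $\cR_{\pm k}$ in place of $\cR$ for $n=\pm1$. Here
\[
U=p+\frac1\sigma\Big(\nu-\frac{\nu_k-\sigma}H\Big)=p+1-\tfrac12e^pw^Tw+O(N^{-0.1}).
\]
Since $w^Tw=2+O(\|h\|+N^{-0.1})$, we have $\|U\|\le C(\|p\|^2+\|h\|+N^{-0.1})$. Together with \eqref{eq:f}, this gives
\begin{equation}\label{eq:orbit}
\|h\|\le Cq,\qquad|\zeta|\le Crq,\qquad\|p\|\le Cq_0 .
\end{equation}
These bounds are strictly stronger than the ones defining a controlled orbit.

\emph{Step 4: Floquet exponents.}
Linearize \eqref{eq:ext} about a controlled orbit and seek solutions $e^{s\tau}(\tilde p,\tilde w)$ with $\tilde p,\tilde w$ periodic. With $z=\nu+s$, their Fourier coefficients satisfy
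\[
(z+in\Omega-W)\tilde w_n=W\tilde f_n,\qquad(2\sigma+s+in\Omega)\tilde p_n=2\sigma\tilde U_n,
\]
where $\tilde f,\tilde U$ are the derivatives of $f,U$ in the direction $(\tilde p,\tilde w)$. The coefficient of $\tilde p$ in $\tilde U$ is $O(q_0)$. For $\re s>-\sigma$, a Neumann series therefore determines $\tilde p$ from $\tilde w$, and
\begin{equation}\label{eq:tilde}
\|\tilde p\|\le C\|w^T\tilde w\|+CN^{-0.1}\|\tilde w\|,\qquad\|\tilde f\|_-\le Cq\|\tilde w\| .
\end{equation}
Exponents are defined modulo $i\Omega$, and a bound on the Jacobian gives $\re z\le N$. For $\re s\ge0$ there are three cases.

\emph{(A) Every $z+in\Omega$ is at distance at least $2r$ from the spectrum.} Then $\|\tilde w\|\le Cq\|\tilde w\|$, so $s$ is not an exponent.

\emph{(B) After a shift of $s$, $|z-\lambda_j|<2r$ for some $j\ne\pm k$.} Then $\nu_j\ge1+0.997\eta$. By Lemma~\ref{lem:ext}(2), throughout the disc $|z-\lambda_j|\le3r$ all points with $n\ne0$ are at distance at least $2r$ from the spectrum.

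Write $\tilde w=av_j+\tilde h$ with $\ell_j^T\tilde h_0=0$. A Neumann series, using $\cR_j$ for $n=0$, determines $\tilde h$ and gives $\|\tilde h\|\le Cq|a|$. Take $a=1$. Then $s$ is an exponent exactly when
\begin{equation}\label{eq:char}
z-\lambda_j=\Sigma_j(z):=\lambda_j\ell_j^T\tilde f_0 .
\end{equation}
On the part of the disc where $\re s>-\sigma$, the function $\Sigma_j$ is holomorphic and $|\Sigma_j|\le Crq$. Lemma~\ref{lem:ext}(2) with $i=-j$ gives $2\im s\notin\Omega\mathbb Z$ at any solution. So the corresponding multiplier is non-real.

\emph{(C) The nearby eigenvalue is $\lambda_{\pm k}$.} After a shift, $|s|<2r+|\zeta|$, and only $n=\pm1$ are resonant. The same elimination leaves a $2\times2$ system $(sI-\Sigma(s))a=0$. The matrix $\Sigma$ is holomorphic and $O(rq)$ for $|s|<2.9r$, $\re s>-\sigma$.

Time translation and rescaling give solutions at $s=0$ with $a=(i,-i)$ and $a=(1,1)$. Hence $\Sigma(0)=0$. For $|s|\le2.5r$ and $\re s\ge0$, Cauchy's estimate and \eqref{eq:scales} give $\|\Sigma'\|\le Crq/\min(r,\sigma)=o(1)$. So $s=0$ is the only exponent in this case. There is no Jordan chain, since one would give $a\ne0$ with $(I-\Sigma'(0))a=0$.

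Passing to the quotient by rescaling, we conclude that the multiplier $1$ is simple, and that every other multiplier of modulus at least one arises from \eqref{eq:char} and is non-real.

\emph{Step 5: continuation.}
The Hopf theorem gives a family of small orbits with $\sigma\to0$. Let $\bar\varrho$ be the mean of $\varrho$. As $\bar\varrho\to0$ with $N$ fixed, we have $h\to0$ and $\varrho/\bar\varrho\to1$. The estimate \eqref{eq:f}, with $|S'''(0)|\bar\varrho$ in place of $\sigma$, gives $|\zeta|\le CN^{-0.2}\bar\varrho$. Averaging the equation for $\varrho$ then gives $\sigma=|S'''(0)|\bar\varrho\,(1+O(N^{-0.1}))$. Thus the small orbits lie at $\sigma>0$ and are controlled.

A controlled orbit continues locally by Step 4, and it stays controlled by \eqref{eq:orbit}. Controlled orbits have bounded size and period, so a limit of them at positive $\sigma$ is again a controlled orbit. Hence the branch continues up to $u(\bar\theta)$.

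For $k=1$ we have $\sigma=\varepsilon(1+o(1))$ and $d\tau/dt=d(1+o(1))$, which gives the period. The orbit $z$ is the periodic solution of $\dot z=-dz+uS(\sqrt NOx)$. Inserting \eqref{eq:orbit} and using $\omega_1\to0$ gives its shape. This proves Theorem~\ref{thm:main}(1).

\emph{Step 6: the exponents to precision $o(g)$.}
By conjugation it suffices to take $j\ge1$. By \eqref{eq:scales}, a solution of \eqref{eq:char} with $\re s\ge0$ requires $j\in\cJ'=\{j\ge1:X^N_j\ge-L^{0.6}\}$. Lemma~\ref{lem:ext} gives $|\cJ'|\le e^{2L^{0.6}}$ w.h.p. We claim that w.h.p., uniformly in $\sigma$, in $j\in\cJ'\setminus\{k\}$ and in admissible $z$ with $|z-\lambda_j|\le Crq$,
\begin{equation}\label{eq:shift}
\Sigma_j(z)=-\sigma\,\ell_j^TT_1[v_k,\bar v_k,v_j]+o(g),\qquad\zeta=-\frac\sigma2\,\ell_k^TT_1[v_k,\bar v_k,v_k]+o(g).
\end{equation}

Lemma~\ref{lem:ext}(3) and \eqref{eq:tilde} give $\|\tilde p\|\le Cq_0$. Let $h^1$ and $\tilde h^1$ be the responses to the forcings $-\frac\sigma6T_1[e,e,e]$ and $-\frac\sigma2T_1[e,e,v_j]$, computed at $\zeta=0$ and $z=\lambda_j$. By \eqref{eq:f}, \eqref{eq:orbit} and Cauchy's estimate for the resolvents,
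\[
\|h-h^1\|+\|\tilde h-\tilde h^1\|\le Cq_0^2 .
\]
The functions $h^1,\tilde h^1$ have boundedly many Fourier coefficients. Each is $\sigma$ times a tree with one vertex that does not depend on $\sigma$.

Insert these expansions in \eqref{eq:f} and its derivative. The terms containing a remainder contribute at most $Crq\,q_0^2=o(g)$ to $\zeta$ and $\Sigma_j$. The other terms are scalar multiples of trees of bounded size with top matrix $P_k$ or $P_j$. Apply Lemma~\ref{lem:tree} to them with $\mathsf t=L^{1/3}$, which allows a union bound over $\cJ'$. We have $\sigma[P_j]_{\mathsf t}\le CgL^{1/3}$. Every term other than those in \eqref{eq:shift} carries a further factor $O(q_0)$, from $p$, $\tilde p$, $h^1$, $\tilde h^1$ or $\lambda_j-1$. Since $L^{1/3}q_0\to0$, the claim follows.

Define $\Gamma^N_{jk}=-g^{-1}(2NL)^{-1/4}\re\,\ell_j^TT_1[v_k,\bar v_k,v_j]$, with an extra factor $\frac12$ when $j=k$. We have $\sigma/\varepsilon=1+O(N^{-0.2})$, for all $\theta$ if $k=1$ and for fixed $\theta>0$ otherwise. The exponents in case (B) therefore satisfy
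\begin{equation}\label{eq:exp}
g^{-1}\re s=X^N_j-X^N_k+\theta(\Gamma^N_{jk}-\Gamma^N_{kk})+o(1).
\end{equation}
Conversely, if $\theta$ is bounded away from zero, then $\sigma\gg r$. Rouch\'e's theorem on $|z-\lambda_j|=r$ then gives such an exponent for every $j\in\cJ'\setminus\{k\}$.

\emph{Step 7: the limit law.}
Fix $n$ and let $E$ be the real span of $\re v_j,\im v_j$ for $j\le n$. By Lemma~\ref{lem:ext}(3), the empirical moments of the coordinates of $\sqrt NOv_1,\dots,\sqrt NOv_n$ converge to those of independent standard complex Gaussians $y_1,\dots,y_n$. The vector $\sqrt NOT_1[v_k,\bar v_k,v_j]$ corresponds to $(|y_k|^2-1)y_j$ if $j\ne k$, and to $(|y_k|^2-2)y_k$ if $j=k$. The real and imaginary parts of these polynomials are mutually orthogonal. Each has second moment $\frac12$ if $j\ne k$ and $1$ if $j=k$.

By Lemma~\ref{lem:tree}, the component of $T_1[v_k,\bar v_k,v_j]$ in $E$ is $O(N^{-1/2})$ in probability. The component of $\ell_j$ in $E$ is $O(1)=o(|\ell_j|)$, because $\ell_j^Tv_i$ is $0$ or $1$. These components are therefore negligible.

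Given $O|_E$, the rest of $O$ is Haar. It maps the asymptotically orthogonal vectors above to asymptotically independent Gaussian vectors. Hence the variables
\[
\sqrt N\,\ell_j^TT_1[v_k,\bar v_k,v_j]/|\ell_j|,\qquad j,k\le n,
\]
converge to independent circular complex Gaussians, independent of the eigenvalues. Their second moments are $1$ for $j\ne k$ and $2$ for $j=k$. By Lemma~\ref{lem:left}, $|\ell_j|/\sqrt{2N}=(1+o(1))\sqrt g$. With (G1), this shows that $(X^N_j,\Gamma^N_{jk})_{j,k\le n}$ converges in law to $(X_j,\Gamma_{jk})_{j,k\le n}$.

It remains to control large $j$. For $j\in\cJ'$, Lemmas~\ref{lem:res} and~\ref{lem:tree} give $\Prob(|\Gamma^N_{jk}|>C\mathsf t\mid J)\le Ce^{-\mathsf t^2}$ for $2\le\mathsf t\le L$. By Lemma~\ref{lem:ext}, the probability that some $j\in\cJ'$ has $X^N_j<-X$ and $\bar\theta|\Gamma^N_{jk}|>|X^N_j|/2$ is at most $C\sum_{x\ge X}e^{x-cx^2}+o(1)$. This is small for large $X$.

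Consequently, the maximum over $j\in\cJ'\setminus\{k\}$ of the main term in \eqref{eq:exp} converges in law to $F_k$, uniformly on $[0,\bar\theta]$ and jointly for $k\le n$. By Steps 4 and 6, the orbit is stable where this maximum is below $-o(1)$. For $\theta$ bounded away from zero, it is unstable where the maximum is above $o(1)$.

For fixed $\theta>0$, $F_k(\theta)\ne0$ almost surely, which completes the proof of Theorem~\ref{thm:many}. For $k=1$, Lemma~\ref{lem:limit} and the arbitrariness of $\bar\theta$ give Theorem~\ref{thm:main}(2) and the instability claim in 3). At $\Theta_N$ a nontrivial multiplier lies on the unit circle by continuity, and Step 4 shows that every such multiplier is non-real. \hfill$\blacksquare$

\end{document}
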